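# Sharp stationarity and moment thresholds for asymmetric linear double autoregression of large order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the stationarity condition of Tan and Zhu (2020) can be relaxed at a large order $p$. The innovations $\eta_t$ have a positive continuous density and more than two moments. Consider models whose autoregressive coefficients are at most a fixed multiple of the volatility coefficients at the same lag. The largest bound on the sum of the expected Lipschitz coefficients that guarantees a stationary solution with a moment of order $\kappa\in[0,1)$ is $1+(1-\kappa)\{(E|\eta_t|)^{-2}-1\}/(2p)+o(1/p)$. For models with zero conditional mean and a regular lag distribution, we also locate the individual boundary. Its distance from the first-moment boundary is of order $1/p$, with an explicit constant, when a feedback coefficient $K$ is less than one, and is of larger order otherwise. Finally, we find the optimal constant over all placements of a fixed set of nonnegatively correlated volatility terms, again with zero conditional mean.

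## 1 Introduction

Financial returns often have heavy tails. Double autoregressive (DAR) models suit such data because their inference needs only a fractional moment of the process; see Ling (2007) and Zhu, Zheng and Li (2018). It is therefore important to know which coefficients give a stationary solution with such a moment.

Tan and Zhu (2020) introduced the asymmetric linear DAR model
$$
y_t=\sum_{i=1}^p\alpha_iy_{t-i}+\eta_t\sigma_t,\qquad \sigma_t=\omega+\sum_{i=1}^pg_i(y_{t-i}),\qquad g_i(x)=\beta_{i+}x^+-\beta_{i-}x^-, \tag{1.1}
$$
where $\omega>0$, $\beta_{i\pm}\ge0$, $x^+=\max(x,0)$ and $x^-=\min(x,0)$. Put
$$
d_i(x)=\max\{|\alpha_i+\beta_{i+}x|,\ |\alpha_i-\beta_{i-}x|\},
$$
so that $d_i(\eta_t)$ is the Lipschitz coefficient of $y_t$ as a function of $y_{t-i}$. Suppose that the innovations have a positive continuous density and a finite $\kappa$th moment. Their Theorem 1 gives a stationary solution with $E|y_t|^\kappa<\infty$ if
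$$
\sum_{i=1}^p\max\{E|\alpha_i+\beta_{i+}\eta_t|^\kappa,\ E|\alpha_i-\beta_{i-}\eta_t|^\kappa\}<1,\qquad 0<\kappa\le1, \tag{1.2}
$$
or if
$$
E\Big\{\sum_{i=1}^pd_i(\eta_t)\Big\}^\kappa<1,\qquad \kappa=2,3,\dots. \tag{1.3}
$$
When many lags have comparable coefficients, taking $\kappa<1$ in (1.2) does not help. Using (1.3) with $\kappa<1$ would give a gain that does not shrink with $p$, but we shall see that this extension is false. How much can really be gained by giving up the first moment?

Exact criteria in terms of Lyapunov exponents are available for GARCH, threshold GARCH and threshold AR-ARCH models (Bougerol and Picard, 1992; Pan, Wang and Tong, 2008; Cline and Pu, 2004). They show that stationarity extends beyond the integrated boundary, but not how far it extends at a large order. The explicit condition of Douc, Roueff and Soulier (2008) for ARCH($\infty$) models has the form (1.2). The closest quantitative result is the diffusion limit of Nelson (1990) for the GARCH(1,1) model. That recursion is scalar, and it corresponds to $K=0$ below.

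With zero conditional mean, $\sigma_t$ is a sum over paths of products of random weights, as in a directed polymer on a cylinder. Eckmann and Wayne (1989) found the limiting Lyapunov exponent of a wide cylinder under weak noise. Brunet, Gu and Komorowski (2021) expanded the exponent as the noise tends to zero. Our condition $K<1$ is the analogue of the $L^2$ condition of Bolthausen (1989), and the factor $(1-K)^{-1}$ also appears in Gaussian fluctuation limits in infinite space (Cosco, Nakajima and Nakashima, 2022; Lygkonis and Zygouras, 2022). Our question requires the first finite-size correction to the exponent at a fixed noise level, throughout the range $K<1$. We are not aware of an earlier proof of such a result.

The paper makes three contributions, all under Assumption 1 below.

First, Section 2 gives a sufficient condition that extends (1.3) to fractional $\kappa$. It allows for a conditional mean and for leverage.

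Secondly, Section 3 treats models with zero conditional mean whose lag distribution satisfies a regularity condition. For $K<1$ it determines, to order $1/p$, the boundaries for stationarity and for every moment of order at most two. It also shows that this scaling fails for $K\ge1$.

Thirdly, Section 4 obtains optimal constants. Among models whose mean coefficients are dominated by their volatility coefficients, the admissible bound on $\sum_iEd_i(\eta_t)$ exceeds one by $(1-\kappa)\{(E|\eta_t|)^{-2}-1\}/(2p)$, to first order. A second result concerns a fixed set of nonnegatively correlated volatility terms with zero conditional mean.

Section 5 gives numerical values, Section 6 concludes, and the proofs are in the Appendix. We write $\eta$ for a generic innovation, $\tau=E|\eta|$, and $\|\cdot\|_q$ for the $L^q$ norm. For a vector, $|x|$ is the $\ell^1$ norm, $\|\cdot\|$ is the induced matrix norm, and $e_j$ is the $j$th unit vector.

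## 2 A sufficient condition for fractional moments

**Assumption 1.** The $\eta_t$ are i.i.d. with mean zero, variance one and a continuous density that is positive on $\mathbb R$. Moreover, $E|\eta|^{q_0}<\infty$ for some $q_0>2$.

In a solution of (1.1), $\eta_t$ is always taken to be independent of $\{y_s:s<t\}$. For $\kappa>0$, we say that $S(\kappa)$ holds if there is a strictly stationary solution with $E|y_t|^\kappa<\infty$. We say that $S(0)$ holds if there is a strictly stationary solution.

**Theorem 1.** *Suppose that Assumption 1 holds and $0<\kappa\le2$. If, for some $\rho>1$,*
$$
\max_{0\le u\le1}E\Big\{1-u+u\sum_{i=1}^p\rho^id_i(\eta)\Big\}^\kappa<\rho^\kappa, \tag{2.1}
$$
*then $S(\kappa)$ holds. When all $\alpha_i$ are zero, $d_i$ may be replaced by $g_i$.*

For $\kappa\ge1$ the expectation in (2.1) is convex in $u$, and the condition is equivalent to $E\{\sum_id_i(\eta)\}^\kappa<1$. For $\kappa<1$ the maximum can be attained at an interior point. Section 4.1 shows that the resulting gain is asymptotically the best possible.

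## 3 The boundary at large order

In this section all $\alpha_i$ are zero, so that (1.1) is the threshold ARCH model of Zakoïan (1994). The first-moment boundary is $\lambda=1$, where
$$
\lambda=\sum_{i=1}^pEg_i(\eta)=\frac\tau2\sum_{i=1}^p(\beta_{i+}+\beta_{i-}).
$$

For nonnegative functions $h=(h_1,\dots,h_p)$, define random matrices $B_t$ by
$$
(B_tx)(j)=x(j+1)+h_j(\eta_t)x(1),\qquad 1\le j\le p,\quad x(p+1)=0.
$$
With $\Pi_t=B_t\cdots B_1$, let
$$
\Lambda_\kappa(h)=\lim_{t\to\infty}\frac{\log E\|\Pi_t\|^\kappa}{\kappa t}\quad(\kappa>0),\qquad \Lambda_0(h)=\lim_{t\to\infty}\frac{E\log\|\Pi_t\|}t .
$$
Then $S(\kappa)$ holds if $\Lambda_\kappa(g)<0$ and fails if $\Lambda_\kappa(g)>0$; see Lemma 1.

Consider a sequence of models with $p\to\infty$ and $\lambda>0$. Let $r$ solve $\sum_ie^{-ri}Eg_i(\eta)=1$, and put
$$
h_i=e^{-ri}g_i,\qquad w_i=Eh_i(\eta),\qquad H=\sum_ih_i,\qquad m=\sum_iiw_i .
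$$
Thus $(w_i)$ is a distribution on the lags with mean $m$. Define its renewal sequence by $\sum_{j\ge0}\psi_jz^j=(1-\sum_iw_iz^i)^{-1}$, with $\psi_j=0$ for $j<0$. The response of the normalized volatility to a shock $j$ periods earlier, and the transient part of that response, are
$$
\chi_j=\sum_{i=1}^p(h_i-w_i)\psi_{j-i},\qquad \bar\chi_j=\chi_j-\frac{H-1}m .
$$
The feedback coefficient is $K_p=\sum_{j\ge1}E\bar\chi_j^2(\eta)$.

**Assumption 2.** As $p\to\infty$ along the sequence:

(a) $\liminf m/p>0$ and $\sum_ie^{-ri}\beta_{i\pm}\to b_\pm>0$;

(b) $\sum_{j\ge0}(\psi_j-1/m)^2$ is bounded, and $\sum_{j>\varepsilon p^2}(\psi_j-1/m)^2\to0$ for every $\varepsilon>0$;

(c) $K_p\to K$.

Part (b) asks that a shock be spread evenly over time within $o(p^2)$ periods. Suppose that $\lambda\to1$ and that all $\beta_{i\pm}\ge c_0/p$ for some $c_0>0$. Then Assumption 2 amounts only to the existence of the limits $b_\pm$ and $K$, which holds along a subsequence; see Lemma 4.

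Let $v=\operatorname{var}(b_+\eta^+-b_-\eta^-)$.

**Theorem 2.** *Suppose that all $\alpha_i$ are zero and that Assumptions 1 and 2 hold.*

*(i) If $K<1$, then for every $\kappa\in[0,2]$,*
$$
m^2\{\Lambda_\kappa(g)-r\}\to-\frac{(1-\kappa)v}{2(1-K)} .
$$

*(ii) If $K\ge1$, then $m^2\{\Lambda_\kappa(g)-r\}\to-\infty$ for every $\kappa\in[0,1)$.*

*(iii) Suppose also that $m(\lambda-1)\to c\in\mathbb R$. In case (i), $S(\kappa)$ holds for all large $p$ if $c<(1-\kappa)v/\{2(1-K)\}$, and fails for all large $p$ if the strict reverse inequality holds. In case (ii), $S(\kappa)$ holds for all large $p$.*

In particular, if $K<1$ and $|c|<v/\{2(1-K)\}$, the supremum of the finite moment orders tends to $1-2c(1-K)/v$. The whole passage from finite variance to nonstationarity then takes place while $\lambda$ changes by $O(1/p)$.

**Remark 1.** Let $f(x)=b_+x^+-b_-x^-$ with $b_\pm>0$ and $Ef(\eta)=1$. Consider a volatility with a short and a long component,
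$$
\sigma_t=\omega+\Big(1+\frac cp\Big)\Big\{\theta f(y_{t-1})+\frac{1-\theta}p\sum_{i=1}^pf(y_{t-i})\Big\},\qquad0\le\theta<1 .
$$
Here $m\sim(1-\theta)p/2$, and Lemma 4 gives $K=v\theta^2/(1-\theta^2)$. If $(1+v)\theta^2<1$, the critical value of $c$ for $S(\kappa)$ is
$$
\frac{(1-\kappa)v(1+\theta)}{1-(1+v)\theta^2}.
$$
Otherwise, for any fixed $c$, the model is stationary for all large $p$.

## 4 Optimal constants

### 4.1 Models with a conditional mean and leverage

Fix $C_0\ge0$ and consider the models of order $p$ with
$$
|\alpha_i|\le C_0\min(\beta_{i+},\beta_{i-}),\qquad1\le i\le p. \tag{4.1}
$$
The parameter space in Assumption 4 of Tan and Zhu (2020) satisfies (4.1) for some $C_0$. Without a restriction of this kind no gain is possible, since a random walk has $\sum_iEd_i(\eta)=1$.

Let $c_{p,\kappa}$ be the largest constant such that every model satisfying (4.1) and $\sum_iEd_i(\eta)<c_{p,\kappa}$ has property $S(\kappa)$.

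**Theorem 3.** *Under Assumption 1, for every $C_0\ge0$ and $\kappa\in[0,1)$,*
$$
c_{p,\kappa}=1+\frac{(1-\kappa)v_0}{2p}+o\Big(\frac1p\Big),\qquad v_0=\tau^{-2}-1 .
$$

Condition (1.2) with $\kappa=1$ gives $c_{p,\kappa}\ge1$. Theorem 1 supplies the additional term, and Theorem 2 supplies examples showing that it cannot be enlarged. The examples have $\alpha_i=0$ and $\beta_{i+}=\beta_{i-}$. Hence the same upper limit applies to any increase of the constant in (1.2) at $\kappa=1$.

The examples for $\kappa=0$ have no stationary solution, although $E\{\sum_id_i(\eta)\}^{s}\to E(|\eta|/\tau)^{s}<1$ for every $s\in(0,1)$. Thus (1.3) is not a valid criterion for any exponent below one.

**Remark 2.** Suppose that the density of $\eta$ is symmetric and unimodal, that $\beta_{i+}=\beta_{i-}$, and that $\Lambda_\kappa(g)>0$. Then $S(\kappa)$ fails for every choice of $\alpha_1,\dots,\alpha_p$; see Appendix A.1. For these innovations, no conditional mean can repair the examples.

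### 4.2 Models with a fixed number of volatility terms

Fix $k\ge2$ functions $f_j(x)=b_{j+}x^+-b_{j-}x^-$ with $b_{j\pm}>0$, scaled so that the numbers $\pi_j=Ef_j(\eta)$ sum to one. Consider
$$
y_t=\eta_t\Big\{\omega+\lambda\sum_{j=1}^kf_j(y_{t-l_j})\Big\}. \tag{4.2}
$$
Let $c_{p,\kappa}(f)$ be the largest constant such that $S(\kappa)$ holds for all $\lambda<c_{p,\kappa}(f)$ and all distinct lags $l_1,\dots,l_k\le p$.

**Assumption 3.** $\gamma_{ij}=\operatorname{cov}\{f_i(\eta),f_j(\eta)\}/(\pi_i\pi_j)\ge0$ for all $i,j$.

This holds if the ratios $b_{j+}/b_{j-}$ are all equal. It also holds if $\eta$ is symmetric and the leverage has its usual sign, $b_{j-}\ge b_{j+}$, for every $j$.

Let $J_1,J_2,\dots$ be i.i.d. with distribution $(\pi_j)$, and put $Z_n=e_{J_1}+\dots+e_{J_n}$. Let $(\tilde J_n,\tilde Z_n)$ be an independent copy, and define
$$
v=\operatorname{var}\Big\{\sum_jf_j(\eta)\Big\},\qquad K=\sum_{n\ge1}E\big(\gamma_{J_n\tilde J_n};\,Z_n=\tilde Z_n\big). \tag{4.3}
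$$
The walk $Z_n-\tilde Z_n$ has dimension $k-1$ and $\gamma_{11}>0$. Hence $K$ is finite if and only if $k\ge4$.

**Theorem 4.** *For model (4.2), under Assumptions 1 and 3 and for every $\kappa\in[0,1)$,*
$$
\lim_{p\to\infty}p\{c_{p,\kappa}(f)-1\}=
\begin{cases}\dfrac{(1-\kappa)v}{2(1-K)},&K<1,\\[2mm] \infty,&K\ge1.\end{cases}
$$
*When $K<1$, the limit is attained along $p=N^{k-1}$ by the lags*
$$
l_j=p-N^{j-1}\quad(1\le j<k),\qquad l_k=p. \tag{4.4}
$$

The sufficiency part is uniform over all placements, including those that violate Assumption 2. Without leverage and with $K<1$, knowing the $k$ coefficients multiplies the gain in Theorem 3 by exactly $(1-K)^{-1}$.

## 5 Numerical values

Take four equal terms without leverage, so that $K=v_0\sum_{n\ge1}P(Z_n=\tilde Z_n)$. The difference walk stays in place with probability $1/4$, and otherwise takes a uniform step on the face-centred cubic lattice. The evaluation of Watson (1939) gives
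$$
\sum_{n\ge0}P(Z_n=\tilde Z_n)=\frac{3\,\Gamma(1/3)^6}{2^{8/3}\pi^4}\approx1.7929 .
$$
The table lists the constants for strict stationarity, with the innovations scaled to unit variance. For a moment of order $\kappa<1$, the last two columns are multiplied by $1-\kappa$.

| Innovation | $v_0$ | $K$ | $\lim p(c_{p,0}-1)$ | $\lim p\{c_{p,0}(f)-1\}$ |
|---|---|---|---|---|
| Normal | $\pi/2-1$ | 0.453 | 0.285 | 0.521 |
| Student $t_5$ | $3\pi^2/16-1$ | 0.674 | 0.425 | 1.306 |
| Laplace | $1$ | 0.793 | 0.500 | 2.414 |

For all three distributions, four is the smallest number of terms for which the optimal gain can be as small as $O(1/p)$.

## 6 Conclusion and discussion

Under (4.1), replacing a first moment by a moment of order $\kappa<1$ raises the admissible value of $\sum_iEd_i(\eta)$ by $(1-\kappa)v_0/(2p)$, and by no more, to first order. For zero-mean models satisfying Assumption 2 with $K<1$, the boundary is determined to this order by the mean lag $m$, the variance $v$ and the feedback $K$.

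Three questions remain. First, for $K\ge1$ we show only that the gain is of larger order than $1/p$. Second, we do not locate the boundary of an individual model with a nonzero conditional mean. Third, the remainders in Theorems 2–4 come without rates, although (2.1) can be checked at any given order.

## Appendix: Technical proofs

For a probability vector $x$, write
$$
X_t=\Pi_tx,\qquad M_t=|X_t|,\qquad s_t=X_{t-1}(1),\qquad u_t=s_t/M_{t-1}\in[0,1],
$$
with $u_t=0$ if $M_{t-1}=0$. We use $E_x$ and $P_x$ to show the initial vector. With $H=\sum_ih_i$,
$$
M_t=M_{t-1}+\{H(\eta_t)-1\}s_t=M_{t-1}\{1-u_t+u_tH(\eta_t)\}. \tag{A.1}
$$
In particular, $M_t$ is a martingale when $EH(\eta)=1$.

### A.1 Proof of Theorem 1

The following facts are standard; compare Bougerol and Picard (1992).

**Lemma 1.** *Let $0\le\kappa\le2$.*

*(i) $\Lambda_\kappa(h)$ is nondecreasing in $h$ and in $\kappa$. Replacing each $h_i$ by $e^{ri}h_i$ adds $r$ to it.*

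*(ii) If $\kappa>0$, then $\exp\{\kappa T\Lambda_\kappa(h)\}\le\max_xE_xM_T^\kappa$ for every $T\ge1$.*

*(iii) If all $\alpha_i$ are zero, then $\Lambda_\kappa(g)<0$ implies $S(\kappa)$, and $S(\kappa)$ implies $\Lambda_\kappa(g)\le0$.*

*Proof.* Monotonicity follows from positivity and Jensen's inequality. The replacement in (i) turns $B_t$ into $e^rDB_tD^{-1}$, where $D=\operatorname{diag}(e^{rj})$. Part (ii) follows from $\|\Pi_t\|=\max_j|\Pi_te_j|$, homogeneity and the Markov property.

For (iii), put $Y_t(j)=\sum_{i\ge j}g_i(y_{t+j-i})$. The model is equivalent to
$$
Y_t=B_t(Y_{t-1}+\omega e_1),\qquad y_t=\eta_t\{\omega+Y_{t-1}(1)\}.
$$
By Furstenberg and Kesten (1960), $t^{-1}\log\|\Pi_t\|\to\Lambda_0(g)$ almost surely, and the same holds for the products in reverse order. If $\Lambda_\kappa(g)<0$, the series $Y_t=\omega\sum_{n\ge0}B_t\cdots B_{t-n}e_1$ therefore converges and gives $S(\kappa)$.

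Conversely, any solution satisfies $Y_t\ge\omega B_t\cdots B_je_1=\omega\Pi_te_j$ for $j\le p\le t$. Hence $\omega\|\Pi_t\|\le|Y_t|$. Under $S(\kappa)$ the right side is tight, and is bounded in $L^\kappa$ if $\kappa>0$. Thus $\Lambda_\kappa(g)\le0$. ∎

*Proof of Theorem 1.* Apply (A.1) and Lemma 1(ii), with $T=1$, to $h_i=\rho^id_i$. Condition (2.1) gives $\Lambda_\kappa(h)<\log\rho$, that is, $\Lambda_\kappa(d)<0$. The same argument applies to $g$, and Lemma 1(iii) then proves the last assertion.

In general, $|y_t|\le\omega|\eta_t|+\sum_id_i(\eta_t)|y_{t-i}|$. The companion matrix of this recursion is the transpose of the matrix $B_t$ built from $d$. The $\kappa$th moments of its products therefore decay geometrically. Hence $\sup_tE|y_t|^\kappa<\infty$ for the process started at zero. The chain $(y_t,\dots,y_{t-p+1})$ is Feller, so any weak limit of the time averages of its laws is invariant. This limit has a finite $\kappa$th moment by Fatou's lemma. ∎

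*Proof of Remark 2.* Suppose that $S(\kappa)$ holds. Let $F$ be the distribution function of $|\eta|$, and $F_t$ that of $|y_t|$ given the past. Symmetry and unimodality give $F_t(x)\le F(x/\sigma_t)$. The variables $\zeta_t=F^{-1}\{F_t(|y_t|)\}$ are i.i.d. with law $F$, and $|y_t|\ge\zeta_t\sigma_t$. Thus $Y_t\ge B_t(Y_{t-1}+\omega e_1)$, where $B_t$ is built from $g(\zeta_t)$. The converse part of Lemma 1(iii) uses only this inequality, so $\Lambda_\kappa(g)\le0$. ∎

The next two lemmas give the asymptotic form of (2.1). For $0<\kappa<1$, let $\Phi(y)=1+\kappa(y-1)-y^\kappa$. This function is convex and nonnegative on $[0,\infty)$.

**Lemma 2.** *Let $G_p\ge0$ converge in probability to a variable with mean one and variance $v\in(0,\infty)$. Let $0<c_1<\kappa(1-\kappa)v/2$. There is $z_0>0$ such that, for all large $p$,*
$$
E\Phi(1-u+uG_p)\ge c_1(2zu-z^2)^+,\qquad0\le u\le1,\quad0\le z\le z_0 .
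$$

*Proof.* Fatou's lemma, applied as $p\to\infty$ and $u\to0$, gives $u_0>0$ such that the left side is at least $c_1u^2$ for $u\le u_0$ and large $p$. By convexity it is at least $c_1u_0u$ for $u\ge u_0$. Take $z_0=u_0/2$. ∎

**Lemma 3.** *Let $0<\kappa<1$. Suppose that $\sum_{i\le p}h_i(\eta)$ converges in probability to a variable with mean one and variance $v\in(0,\infty)$. If $\sum_iEh_i(\eta)\le1+c/p$ with $0<c<(1-\kappa)v/2$, then $h$ satisfies (2.1) in place of $d$ for all large $p$. In particular, $\Lambda_\kappa(h)<0$ for these $p$.*

*Proof.* Take $\rho=\exp(c/p^2)$ and $G_p=e^{c/p}\sum_ih_i(\eta)$. Then $G_p\ge\sum_i\rho^ih_i(\eta)$ and $EG_p-1\le\{2c+o(1)\}/p$. Choose $c_1>\kappa c$ in Lemma 2, and put $z=\kappa(EG_p-1)^+/(2c_1)$. For all $u\in[0,1]$,
$$
E(1-u+uG_p)^\kappa=1+\kappa u(EG_p-1)-E\Phi(1-u+uG_p)\le1+c_1z^2\le1+\frac{\kappa^2c^2+o(1)}{c_1p^2}.
$$
For large $p$ this is less than $1+\kappa c/p^2\le\rho^\kappa$. ∎

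### A.2 Proof of Theorem 2

By Lemma 1(i), $\Lambda_\kappa(g)-r=\Lambda_\kappa(h)$, so we work with the matrices built from $h$. Steps 1–5 assume $K<1$. They study $M_t$ over a window of length $T=\lfloor\delta m^2\rfloor$, where $\delta>0$ is small and fixed. Constants $C$ and terms $O(\cdot)$ do not depend on $p$, $x$ or $\delta$. The symbol $o(1)$ refers to $p\to\infty$.

Write $v_p=\operatorname{var}H(\eta)$, so that $v_p\to v$. Put $\bar\psi_j=\psi_j-1/m$ for all integers $j$, and
$$
\Delta(n)=\sum_{j>n-p}\bar\psi_j^2,\qquad a_t(x)=\sum_ix(i)\psi_{t-i},\qquad R(x)=\sum_{t\ge1}\{a_t(x)-|x|/m\}^2 .
$$
We have $\bar\chi_j=\sum_i(h_i-w_i)\bar\psi_{j-i}$ and $\|h_i(\eta)-w_i\|_2\le Cw_i$. Jensen's inequality therefore gives, for $|x|=1$,
$$
\sum_{t>n}\{a_t(x)-1/m\}^2\le\Delta(n),\qquad\sum_{j>n}E\bar\chi_j^2\le C\Delta(n). \tag{A.2}
$$
By Assumption 2, $\Delta(0)\le C$, and there are integers $N_1=o(p^2)$ with $\Delta(N_1)\to0$. The triangle inequality then yields
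$$
\sum_{j\le N_1}E\chi_j^2\to K,\qquad\sum_{j\le T}E\chi_j^2\le\big(\sqrt{K_p}+\sqrt{v_p\delta}\big)^2. \tag{A.3}
$$

*Step 1: moments over one window.* We have $s_t=x(t)+\sum_{i<t}h_i(\eta_{t-i})s_{t-i}$, where $x(i)$ and $h_i$ are zero for $i>p$. Write $h_i=w_i+(h_i-w_i)$ and solve the renewal equation. This gives the martingale representation
$$
s_t=a_t(x)+\sum_{j=1}^{t-1}\chi_j(\eta_{t-j})s_{t-j}, \tag{A.4}
$$
which is the bilinear form of an ARCH process used by Giraitis and Surgailis (2002).

We use the following inequality of Rio (2009, Proposition 2.1). If $q\ge2$, $\xi,\xi'\in L^q$ and $E(\xi'\mid\xi)=0$, then
$$
\|\xi+\xi'\|_q^2\le\|\xi\|_q^2+(q-1)\|\xi'\|_q^2 .
$$
Applied to (A.4), it gives
$$
\|s_t\|_q^2\le a_t^2+(q-1)\sum_{j<t}\|\chi_j\|_q^2\,\|s_{t-j}\|_q^2 .
$$
Every $\chi_j(\eta)$ lies in the span of $\eta$ and $|\eta|-\tau$. On this plane, the ratio of the $L^q$ and $L^2$ norms tends to one uniformly as $q\downarrow2$. By (A.3), we can fix $q\in(2,\min(3,q_0)]$ and $K'<1$ such that $(q-1)\sum_{j\le T}\|\chi_j\|_q^2\le K'$ for all small $\delta$ and large $p$.

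Let $A(x)=\sum_{t\le T}a_t^2(x)$. Summing over $t$, and then applying Rio's inequality to (A.1), we obtain
$$
\sum_{t\le T}\|s_t\|_q^2\le CA(x),\qquad\|M_T-1\|_q^2\le CA(x),\qquad A(x)\le C. \tag{A.5}
$$
The last bound follows from (A.2). For $V(n)=\sum_{t\le n}E_xs_t^2$, orthogonality in (A.4) and (A.1) gives
$$
V(n)=\sum_{t\le n}a_t^2+\sum_{j<n}E\chi_j^2\,V(n-j),\qquad E_x(M_T-1)^2=v_pV(T). \tag{A.6}
$$

*Step 2: a uniform bound on the logarithmic loss.* Let $\phi(u)=-E\log\{1-u+uH(\eta)\}$. Since $b_\pm>0$ and $E\log|\eta|>-\infty$, we have $\phi(1)\le C$. For $y\ge-1/2$, we have $y-\log(1+y)\le y^2/2+|y^-|^3$. Using this for $u\le1/2$, and convexity for $u>1/2$, gives
$$
0\le\phi(u)\le v_pu^2/2+Cu^q,\qquad0\le u\le1 .
$$
Put
$$
L(x)=-E_x\log M_T=E_x\sum_{t\le T}\phi(u_t),\qquad\bar L=\sup_xL(x)\le T\phi(1)<\infty .
$$
For $0<\varepsilon\le1/2$, let $\nu$ be the first time at which $M_t<1-\varepsilon$. Up to time $\nu$ we have $u_t\le s_t/(1-\varepsilon)$. The strong Markov property and (A.5) imply
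$$
L(x)\le\frac{v_pV(T)}{2(1-\varepsilon)^2}+CA(x)^{q/2}+P_x(\nu\le T)\,\bar L. \tag{A.7}
$$
Take $\varepsilon=1/2$. Optional stopping gives
$$
1=E_xM_{\nu\wedge T}\le\tfrac12+\|M_T\|_2\,P_x(\nu>T)^{1/2}.
$$
Hence $P_x(\nu>T)$ is bounded away from zero. Taking the supremum in (A.7) shows that $\bar L\le C$. Since $E_xM_T=1$, it follows that
$$
P_x(M_T<z)\le C/\log(1/z),\qquad0<z<1. \tag{A.8}
$$

*Step 3: every initial vector is flattened.* We show that $\sup_xE_xR(X_T)\to0$. Note that $a_j(X_t)$ is the conditional mean of $s_{t+j}$ given $\eta_1,\dots,\eta_t$. By (A.1) and (A.4), the variables $D_t(j)=a_j(X_t)-M_t/m$ satisfy
$$
D_t(j)=D_{t-1}(j+1)+\bar\chi_j(\eta_t)s_t .
$$
Iterating this identity and using (A.2) gives
$$
E_xR(X_t)\le\Delta(t)+C\sum_{n\le t}\Delta(t-n)E_xs_n^2. \tag{A.9}
$$
A single step of the identity gives, for $t\le T$,
$$
E_xR(X_t)-E_xR(X_{t-1})=E_x\Big\{K_ps_t^2-\Big(s_t-\frac{M_{t-1}}m\Big)^2\Big\}\le\frac{K_p}{1-K_p}\,\frac{E_xM_{t-1}^2}{m^2}\le\frac C{m^2}. \tag{A.10}
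$$
Choose $N_2=o(p^2)$ with $N_1/N_2\to0$. Since $V(T)\le C$ and $\Delta$ is nonincreasing, the average of (A.9) over $T-N_2<t\le T$ is at most
$$
\Delta(T-N_2)+C\{N_1/N_2+\Delta(N_1)\}=o(1).
$$
By (A.10), $E_xR(X_T)$ exceeds this average by at most $CN_2/m^2$. This proves the claim.

Now $R(X_T/M_T)=R(X_T)/M_T^2$. In view of (A.8), there are numbers $\epsilon_p\to0$ such that the set $\mathcal F=\{x\ge0:|x|=1,\ R(x)\le\epsilon_p\}$ satisfies
$$
\sup_xP_x(X_T/M_T\notin\mathcal F)\to0. \tag{A.11}
$$
In particular, $\mathcal F$ is nonempty for large $p$.

*Step 4: the variance from a flat vector.* Uniformly in $x\in\mathcal F$ and $n\le T$, we have $\sum_{t\le n}a_t^2=n/m^2+o(1)$. In particular, $A(x)=\delta+o(1)$. By (A.3) and (A.6),
$$
V(T)\le\frac{\delta+o(1)}{1-(\sqrt K+\sqrt{v\delta})^2},\qquad V(n)\ge\frac n{m^2}+KV(n-N_1)-o(1).
$$
Iterate the second inequality any fixed number of times, and recall that $N_1=o(m^2)$. This gives $\liminf V(T)\ge\delta/(1-K)$. Therefore, uniformly on $\mathcal F$,
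$$
v_pV(T)=\frac{v\delta}{1-K}+O(\delta^{3/2})+o(1). \tag{A.12}
$$

*Step 5: iteration over windows.* Let $0<\kappa\le2$. For $y\ge0$,
$$
\big|y^\kappa-1-\kappa(y-1)-\tfrac12\kappa(\kappa-1)(y-1)^2\big|\le C|y-1|^q .
$$
By (A.5), (A.6) and (A.12), uniformly on $\mathcal F$,
$$
E_xM_T^\kappa=1+\frac{\kappa(\kappa-1)v\delta}{2(1-K)}+O(\delta^{q/2})+o(1). \tag{A.13}
$$
Let $I_-$ and $I_+$ be the infimum and supremum of the left side over $\mathcal F$. For arbitrary $x$ we have $E_xM_T^\kappa\le C$. By (A.5), (A.11) and Hölder's inequality, the contribution to this expectation from $\{X_T/M_T\notin\mathcal F\}$ is $o(1)$, uniformly in $x$.

Split $E_xM_{nT}^\kappa=U_n+U_n'$ according to whether $X_{nT}/M_{nT}$ lies in $\mathcal F$ or not. Uniformly in $n$,
$$
\{I_--o(1)\}U_n\le U_{n+1}\le I_+U_n+CU_n',\qquad U'_{n+1}\le o(1)(U_n+U_n').
$$
The $2\times2$ matrix in the upper bounds has spectral radius $I_++o(1)$. Use the upper bounds with $x=e_1,\dots,e_p$, and the lower bound with some $x\in\mathcal F$. It follows that $\exp\{\kappa T\Lambda_\kappa(h)\}$ also equals the right side of (A.13). Take logarithms, divide by $\kappa\delta$, and let $p\to\infty$ and then $\delta\to0$. This proves (i) for $\kappa>0$.

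For $\kappa=0$, the upper bound follows from $\Lambda_0\le\Lambda_\kappa$ on letting $\kappa\downarrow0$. For the lower bound, use $\|\Pi_{nT}\|\ge M_{nT}$ and sum the losses over successive windows. By (A.11),
$$
-T\Lambda_0(h)\le\sup_{x\in\mathcal F}L(x)+o(1)\bar L .
$$
Doob's inequality and (A.5) give $P_x(\nu\le T)\le C\varepsilon^{-q}A(x)^{q/2}$. Hence (A.7) and (A.12) imply
$$
\limsup_{p\to\infty}\{-m^2\Lambda_0(h)\}\le\frac v{2(1-K)(1-\varepsilon)^2}+C\varepsilon^{-q}\delta^{q/2-1}.
$$
Letting $\delta\to0$ and then $\varepsilon\to0$ completes the proof of (i).

*Step 6: parts (ii) and (iii).* Let $K\ge1$ and $0<\theta<K^{-1/2}$, and put $h_i^\theta=w_i+\theta(h_i-w_i)$. Steps 1–5 apply unchanged to $h^\theta$, with $\theta^2v$ and $\theta^2K$ in place of $v$ and $K$.

The variable $M_t$ is affine in each vector $h(\eta_n)$ separately. For $0<\kappa<1$ and an integrable $\xi\ge0$, concavity gives $E\{\theta\xi+(1-\theta)E\xi\}^\kappa\ge E\xi^\kappa$. Replacing the vectors one at a time shows that $\Lambda_\kappa(h)\le\Lambda_\kappa(h^\theta)$. Thus
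$$
\limsup m^2\Lambda_\kappa(h)\le-\frac{(1-\kappa)\theta^2v}{2(1-\theta^2K)} .
$$
Letting $\theta\uparrow K^{-1/2}$ proves (ii) for $\kappa>0$, and monotonicity covers $\kappa=0$.

Finally, $\lambda-1=\sum_iw_i(e^{ri}-1)$, and all the terms have the same sign. Since $m/p$ is bounded below, $\lambda\to1$ forces $rp\to0$. Hence $\lambda-1=rm\{1+o(1)\}$ and $m^2r\to c$. Part (iii) follows from Lemma 1(iii). ∎

### A.3 Proof of Theorem 3

We first verify Assumption 2 for coefficients with a lower bound. Let $\varphi(z)=\sum_iw_iz^i$, and put
$$
Q(z)=\frac{1-\varphi(z)}{m(1-z)},\qquad Q_1(z)=\frac{1-Q(z)}{m(1-z)}.
$$
These are polynomials of degree less than $p$ with nonnegative coefficients. They satisfy $Q(1)=1$ and $Q_1(1)\le p/m$. Moreover,
$$
\Psi(z):=\sum_{j\ge0}\bar\psi_jz^j=\frac{1-Q(z)}{1-\varphi(z)}=\frac{Q_1(z)}{Q(z)}. \tag{A.14}
$$
If the lags with $w_i>0$ have greatest common divisor one, $Q$ has no zero in the closed unit disc, and Parseval's identity applies to $\Psi$. For $z=e^{\mathrm is}$ we have $|Q(z)|\ge1/2$ when $|s|\le1/(2p)$. Also, $Q(z)\to0$ for each $z\ne1$ on the unit circle as $m\to\infty$.

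**Lemma 4.** *Suppose that $\lambda\to1$ and all $\beta_{i\pm}\ge c_0/p$, where $c_0>0$.*

*(i) We have $rp\to0$ and $\liminf m/p>0$. Assumption 2(b) holds, $K_p$ is bounded, and the sums $\sum_ie^{-ri}\beta_{i\pm}$ are bounded away from zero and infinity.*

*(ii) Suppose also that $h_i=w_iH$, that $v_p\to v$, and that $\varphi(z)\to\theta z$ for each $z\ne1$ on the unit circle, where $0\le\theta<1$. Then $K_p\to v\theta^2/(1-\theta^2)$.*

*Proof.* We have $\tau c_0p^{-1}\sum_i|e^{-ri}-1|\le|\lambda-1|$, so $rp\to0$. Hence $\min_ipw_i$ is bounded away from zero. Together with $\sum_iw_i=1$, this gives the assertions on $m$ and on the two sums.

For $1/(2p)\le|s|\le\pi$, the quantity $\operatorname{Re}\{1-\varphi(e^{\mathrm is})\}=\sum_jw_j(1-\cos js)$ is bounded away from zero. At every point of the circle, one of the two denominators in (A.14) is therefore bounded away from zero. All the polynomials in (A.14) are bounded on the circle, with derivatives of order $p$. Thus $|\Psi|\le C$ and $|\Psi'|\le Cp$ there. Parseval's identity gives
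$$
\sum_{j\ge0}\bar\psi_j^2\le C,\qquad\sum_{j\ge0}j^2\bar\psi_j^2\le Cp^2 .
$$
This proves Assumption 2(b), and (A.2) bounds $K_p$.

In case (ii), $\chi_j=(H-1)\psi_j$ for $j\ge1$, so $K_p=v_p\sum_{j\ge1}\bar\psi_j^2$. By bounded convergence, $\Psi\to(1-\theta z)^{-1}$ in $L^2$ of the circle. The limit of $K_p$ follows. ∎

*Proof of Theorem 3.* We begin with the examples. Fix $\varepsilon\in(0,1)$ and $c>(1-\kappa)v_0/2$. With $n=\lceil\varepsilon p\rceil$, put
$$
w_i=\frac\varepsilon p+\frac{1-\varepsilon}n\,I(i>p-n),\qquad r=\frac c{m^2},\qquad\alpha_i=0,\qquad\beta_{i+}=\beta_{i-}=\frac{e^{ri}w_i}\tau .
$$
Then $m\ge(1-\varepsilon)^2p$ and $\sum_iEd_i(\eta)=\lambda=1+\{c+o(1)\}/m$. By Lemma 4 with $\theta=0$, Assumption 2 holds with $v=v_0$ and $K=0$. Theorem 2 shows that $\Lambda_\kappa(g)>0$, so that $S(\kappa)$ fails, for all large $p$. Since $c$ and $\varepsilon$ are arbitrary,
$$
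\limsup p(c_{p,\kappa}-1)\le(1-\kappa)v_0/2 .
$$

For the reverse inequality it suffices to take $0<\kappa<1$, because $c_{p,0}\ge c_{p,\kappa}$. Let $0<c<(1-\kappa)v_0/2$. Suppose that, for infinitely many $p$, some model satisfies (4.1) and $\sum_iEd_i(\eta)\le1+c/p$ but fails $S(\kappa)$. It also fails $S(1)$, so it violates (1.2) with exponent one. Consequently $\sum_iEd_i(\eta)\to1$ and
$$
\sum_iD(\alpha_i,\beta_{i+},\beta_{i-})\le c/p,
$$
where
$$
D(\alpha,\beta_+,\beta_-)=E\max\{|\alpha+\beta_+\eta|,|\alpha-\beta_-\eta|\}-\max\{E|\alpha+\beta_+\eta|,E|\alpha-\beta_-\eta|\}.
$$

The function $D$ is nonnegative, continuous and positively homogeneous. If $\alpha\ne0$ and $\beta_\pm>0$, the two absolute values vanish at different points. Each then exceeds the other on an interval, and $D>0$. By compactness of the section $\beta_++\beta_-=1$ of the cone (4.1), for every $\varepsilon>0$ there is $C_\varepsilon$ such that
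$$
|\alpha|\le\varepsilon(\beta_++\beta_-)+C_\varepsilon D(\alpha,\beta_+,\beta_-)
$$
on that cone. The sum $\sum_i(\beta_{i+}+\beta_{i-})$ is bounded, since $\inf_aE|\eta-a|>0$. Hence $\sum_i|\alpha_i|\to0$.

Now $d_i(\eta)$ differs from $\max(\beta_{i+},\beta_{i-})|\eta|$ by at most $|\alpha_i|$. It follows that $\sum_id_i(\eta)\to|\eta|/\tau$, which has variance $v_0$. Lemma 3 and Theorem 1 give $S(\kappa)$ for large $p$, a contradiction. ∎

### A.4 Proof of Theorem 4

For $x\in\mathbb Z^k$, let $P(x)$ be the probability that $(Z_n)_{n\ge0}$ visits $x$. Write $l\cdot x=\sum_jl_jx_j$.

**Lemma 5.** *Let $k\ge4$ and $\lambda=1$. With the lags (4.4), we have $m/p\to1$, and Assumption 2 holds with $v$ and $K$ given by (4.3).*

*Proof.* Here $r=0$, $l_j/p\to1$ and $l_k-l_1=1$. This gives Assumption 2(a) and allows the use of Parseval's identity. Put $z=e^{2\pi\mathrm i\xi}$, and write $\langle\cdot\rangle$ for the distance to the nearest integer. We first show that $|\Psi|^2$ is uniformly integrable in $\xi\in[0,1]$.

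On $\langle\xi\rangle\le1/(2p)$, the function $\Psi$ is bounded. This follows from (A.14), the bound $|Q|\ge1/2$ near $z=1$, and $\operatorname{Re}(1-\varphi)\ge\pi_k\{1-\cos(2\pi p\xi)\}$.

Elsewhere write $\xi=(a+y)/p$, where $a\in\{1,\dots,p-1\}$ and $|y|\le1/2$. Suppose that $|1-\varphi|\le\varepsilon^2$ for a small $\varepsilon$. Taking real parts gives $\langle l_j\xi\rangle\le C\varepsilon$ for all $j$. Hence
$$
|y|\le C\varepsilon,\qquad\max_{j<k}\langle N^{j-1}a/p\rangle\le C\varepsilon. \tag{A.15}
$$
The points $(N^{j-1}a/p)_{j<k}$, for $0\le a<p$, form a subgroup of the $(k-1)$-dimensional torus. They are $1/(2N)$-separated in the maximum norm. Indeed, if all the coordinates were closer than $1/(2N)$ to zero, then $0=\langle N^{k-1}a/p\rangle=N^{k-1}\langle a/p\rangle$, and so $a=0$. By volume comparison, at most $C(N\varepsilon)^{k-1}=Cp\varepsilon^{k-1}$ nonzero values of $a$ satisfy (A.15).

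For each such $a$, all the distances $\langle l_j\xi\rangle$ are $O(\varepsilon)$ throughout $|y|\le C\varepsilon$. On this interval,
$$
\frac d{dy}\operatorname{Im}\varphi=2\pi\sum_j\pi_j\frac{l_j}p\cos(2\pi l_j\xi)\ge1 .
$$
The admissible values of $y$ therefore have measure at most $2\varepsilon^2$. Altogether,
$$
\operatorname{Leb}\{\xi:\langle\xi\rangle>1/(2p),\ |1-\varphi|^{-2}\ge\varepsilon^{-4}\}\le C\varepsilon^{k+1}.
$$
Since $k+1>4$ and $|1-Q|\le2$, uniform integrability follows.

For each nonzero $x\in\mathbb Z^k$, the number $l\cdot x$ is a nonzero polynomial in $N$. By Weyl's criterion, $(l_j\xi)_{j\le k}$ converges in law to the uniform distribution on the torus $\mathbb T^k$. As $Q\to0$ almost everywhere,
$$
\sum_{j\ge0}\bar\psi_j^2\to\int_{\mathbb T^k}\Big|1-\sum_j\pi_jz_j\Big|^{-2}dz\le\sum_xP(x)^2<\infty. \tag{A.16}
$$
For the inequality, replace $\pi_j$ by $\theta\pi_j$, use Parseval's identity, and apply Fatou's lemma as $\theta\uparrow1$. The last sum is finite because $Z_n-\tilde Z_n$ is transient.

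Fix $n$. For large $N$, a nonnegative integer vector $x$ has $l\cdot x\le np$ if and only if $|x|\le n$, and $x\mapsto l\cdot x$ is injective on these vectors. Therefore
$$
\sum_{j\le np}\psi_j^2=\sum_{|x|\le n}P(x)^2,\qquad\sum_{j\le np}E\chi_j^2=\sum_{|x|\le n}\sum_{i,j}\gamma_{ij}\pi_i\pi_jP(x-e_i)P(x-e_j).
$$
The last expression is the sum of the first $n$ terms in (4.3). Since $np/m^2\to0$, centering $\psi_j$ and $\chi_j$ changes these sums by $o(1)$. Comparison with (A.16) gives
$$
\lim_{n\to\infty}\limsup_{N\to\infty}\sum_{j>np}\bar\psi_j^2=0 .
$$
This proves Assumption 2(b). Together with (A.2), it also gives $K_p\to K$. ∎

*Proof of Theorem 4: upper bound.* Let $K<1$, so that $k\ge4$, and use the lags (4.4). For $\lambda>1$ we have $\lambda\ge\exp(l_jp^{-1}\log\lambda)$. Lemma 1(i), Lemma 5 and Theorem 2 give
$$
\Lambda_\kappa(\lambda f)\ge\frac{\log\lambda}p-\frac1{p^2}\Big\{\frac{(1-\kappa)v}{2(1-K)}+o(1)\Big\}.
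$$
This proves the upper bound along $p=N^{k-1}$. It extends to all $p$, because $c_{p,\kappa}(f)$ is nonincreasing in $p$ and $(N+1)^{k-1}/N^{k-1}\to1$.

*Proof of Theorem 4: lower bound.* It again suffices to take $0<\kappa<1$. Fix $c>0$, and suppose that for infinitely many $p$ some placement has $\Lambda_\kappa(\lambda f)\ge0$ at $\lambda=1+c/p$. We must show that
$$
c\ge\frac{(1-\kappa)v}2\sum_{i\ge0}K^i. \tag{A.17}
$$
By Lemma 3, each fixed placement has $\Lambda_\kappa(\lambda f)<0$ for some $\lambda>1$. The largest lag must therefore tend to infinity. Replacing $p$ by that lag only increases $\lambda$, so we may assume that $\max_jl_j=p$.

Normalize as in Section 3, so that $h_{l_j}=\lambda e^{-rl_j}f_j$. Then $rp\to0$, $w_{l_j}\to\pi_j$, and $m/p$ is bounded away from zero. Moreover, $\lambda\ge1+rm$, so $\Lambda_\kappa(h)\ge-r\ge-c/m^2$.

Fix integers $n_0\ge1$ and $n>2n_0+6$, and now let $T=np$. By Lemma 1(ii), there is a probability vector $x$ with
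$$
E_x\Phi(M_T)=1-E_xM_T^\kappa\le\kappa cT/m^2\to0. \tag{A.18}
$$
We shall bound the left side from below.

*Step 1: removing large movements of $M_t$.* It follows from (A.18) that $E_x|M_T-1|\to0$. Fix $\varepsilon\in(0,1/2)$, and let $\nu$ be the first time at which $|M_t-1|>\varepsilon$. Doob's inequality and optional stopping give $E_x(M_\nu;\nu\le T)\to0$.

By Wald's identity, $t+1\le m\sum_{j=0}^t\psi_j\le t+p$ for $t\ge0$. Hence, for every probability vector $x'$,
$$
\Big|\sum_{i=1}^ta_i(x')-\frac tm\Big|\le\frac pm. \tag{A.19}
$$
Applying this at time $\nu$ gives
$$
\sum_{t\le T}E_x(s_t;\nu<t)\le\frac{T+p}mE_x(M_\nu;\nu\le T)\to0. \tag{A.20}
$$

*Step 2: a local predictor of $s_t$.* In this step the $J_i$ have distribution $(w_{l_j})$, and $E_J$ averages over them alone. Let $\mathcal D$ be the set of possible values of $l\cdot Z_i$ for $1\le i\le n_0$. Define
$$
\Xi_t=\prod_{i:\ l\cdot Z_i\in\mathcal D}\frac{f_{J_i}(\eta_{t-l\cdot Z_i})}{\pi_{J_i}},\qquad W_t=E_J\Xi_t,\qquad z_t=\frac{W_t\wedge U}m,
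$$
where $U>0$ is fixed.

Let $t>t_0=(n_0+1)p$, and let $\ell\le t_0$ be the first value of $l\cdot Z_i$ that exceeds $n_0p$. Unfold the recursion $s_t=\sum_jh_{l_j}(\eta_{t-l_j})s_{t-l_j}$ along each path until time $t-\ell$. For a fixed path, the factors at lags outside $\mathcal D$ have mean one and are independent of the other variables. Also, $s_{t-\ell}$ is independent of $z_t\Xi_t$. Thus
$$
E_x(z_ts_t)=E_J\{E(z_t\Xi_t\mid J)\,a_{t-\ell}(x)\}.
$$
The inner expectation does not depend on $t$. By (A.19), $\sum_{t_0<t\le T}a_{t-\ell}(x)\ge(n-n_0-3)p/m$. Since $W_0(W_0\wedge U)\ge(W_0\wedge U)^2$, we obtain
$$
\sum_{t_0<t\le T}E_x(2z_ts_t-z_t^2)\ge\frac T{m^2}\Big(1-\frac{2n_0+6}n\Big)E(W_0\wedge U)^2. \tag{A.21}
$$

The moment $EW_0^2$ is an average over two independent paths. Each point of $\mathcal D$ visited by both contributes a factor $1+\gamma_{ij}$, where $i$ and $j$ are the arriving steps. By Assumption 3, dropping factors can only reduce the product. Therefore
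$$
EW_0^2\ge E\prod_{i\le n_0:\ Z_i=\tilde Z_i}\big(1+\gamma_{J_i\tilde J_i}\big).
$$
Let $p\to\infty$ and then $n_0\to\infty$. Expanding the product and using the Markov property at the meeting times shows that the right side tends to $\sum_{i\ge0}K^i$.

For fixed $n_0$, we have $W_0\le\prod_{j\in\mathcal D}C(1+|\eta_{-j}|)$, and $\mathcal D$ has at most $(n_0+1)^k$ elements. Hence $W_0^2$ is uniformly integrable in $p$, and
$$
\sup_{n_0,U}\ \liminf_{p\to\infty}E(W_0\wedge U)^2\ge\sum_{i\ge0}K^i. \tag{A.22}
$$

*Step 3: comparison.* Put $\phi_\kappa(u)=E\Phi\{1-u+uH(\eta)\}$. By (A.1),
$$
1-E_xM_T^\kappa=\sum_{t\le T}E_x\{M_{t-1}^\kappa\phi_\kappa(u_t)\}.
$$
Let $0<c_1<\kappa(1-\kappa)v/2$. For large $p$ and $t_0<t\le\nu$, Lemma 2 applies with $z=z_t/M_{t-1}\le2U/m$. It gives
$$
M_{t-1}^\kappa\phi_\kappa(u_t)\ge c_1M_{t-1}^{\kappa-2}(2z_ts_t-z_t^2)^+\ge\frac{c_1}{(1+\varepsilon)^2}(2z_ts_t-z_t^2).
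$$
By (A.20), removing the restriction $t\le\nu$ from the resulting sum costs at most $o(1/m)$, which is $o(T/m^2)$. Combining this with (A.18) and (A.21) yields
$$
\kappa c\ge\frac{c_1}{(1+\varepsilon)^2}\Big(1-\frac{2n_0+6}n\Big)\liminf_{p\to\infty}E(W_0\wedge U)^2 .
$$
Let $n\to\infty$, $\varepsilon\to0$ and $c_1\uparrow\kappa(1-\kappa)v/2$. Then (A.22) gives (A.17), which completes the proof. ∎
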